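\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\g}{\mathrm{g}_b}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Parallel dynamics of extremely diluted symmetric $Q$-Ising networks
from symmetry and causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A short proof is given of the evolution equations for the zero-temperature
parallel dynamics of extremely diluted symmetric $Q$-Ising networks, for every
$Q$ and every fixed number of time steps. The mean connectivity diverges more
slowly than any power of the network size and the loading is positive and
finite. The initial state is i.i.d., has nonzero activity and is independent of
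all patterns but one. In the limit the local field consists of a signal, a
Gaussian noise and a discrete feedback term. The feedback is shown to be forced
by causality and the symmetry of the couplings, so that no expansion of the gain
function, smoothing or local limit theorem is needed. The recursion of Boll\'e,
Jongen and Shim is recovered for the first three time steps. It is shown to fail
at the fourth, where it lacks a memory term known from generating functional
analysis. It is the recursion with all memory terms that is proved for every
time step.
\end{abstract}

\section{Introduction}

In an extremely diluted network with asymmetric couplings a neuron does not feel
its own past, and the parallel dynamics can be solved with the central limit
theorem (CLT) alone \cite{DGZ}.

With symmetric couplings a neuron perturbs each of its neighbours slightly, and
these perturbations return to it with a total strength of order one. For binary
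neurons the first time steps were worked out in \cite{WS,PZ}. Boll\'e, Jongen
and Shim \cite{BJS} treated $Q$-state neurons at all times. Their main result is
a recursive scheme for the overlap $m(t)$ and the activity $a(t)$, based on the
formula
\begin{equation}\label{eq:old}
 h_i(t+1)=\xi_i^1m(t+1)+\alpha\chi(t)\sigma_i(t)+\mathcal N(0,\alpha a(t+1))
\end{equation}
for the local field, with $\alpha$ the loading and $\chi(t)$ a susceptibility.
It is derived by expanding a step function and treating certain weak dependences
as negligible. Generating functional calculations for binary neurons give
instead a feedback $\alpha\sum_{s<t}G(t,s)\sigma_i(s)$ in $h_i(t)$, with $G$ the
response function \cite{Co}. Boll\'e, Busquets Blanco and Verbeiren \cite{BBV}
recognized recursions of the type (\ref{eq:old}) as short-memory approximations
to this expression. These derivations are not mathematical proofs.

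The closest rigorous work we know is that of Kanoria and Montanari \cite{KM}.
They obtain the analogous limit for majority dynamics on regular trees of large
degree, by analysing an exact recursion for path probabilities with a
multivariate local limit theorem. For dense matrices with independent entries
one can use conditioning if the entries are Gaussian \cite{Bo,BM}. For Lipschitz
update rules there is also a cavity expansion, controlled by bounds on
derivatives of all orders \cite{DGPZ}. None of these results covers the present
model. In the cavity proofs the difficulty is the same: with $C$ neighbours, the
response of one neighbour is of order $C^{-1/2}$ and has to be found with an
error $o(C^{-1/2})$.

The purpose of this paper is to give a proof in which this response is never
calculated. We let the couplings act on arbitrary bounded functions of the
history of a neuron. This action is symmetric. After the signal, the Gaussian
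noise and the expected feedback have been subtracted, the remainder is still
asymptotically symmetric. By causality it also maps functions of the history up
to time $t$ to functions of the history up to time $t-1$. A symmetric operator
that is strictly triangular vanishes, and this identifies the feedback. About a
single neighbour we only need to know that it is unlikely to react at all.

Several ingredients are borrowed. Clamping the history of a site so that its
branches become independent is the dynamic cavity method \cite{KM,NB}. Our
symmetry relation is a case of the mass-transport principle \cite{AL}. That the
feedback is adjoint to the Gaussian part is familiar for Gaussian matrices,
where it comes out of the conditioning \cite{Bo,BM,Ya}, and it recalls the
splitting of a semicircular operator into creation and annihilation parts. What
we have not found elsewhere is the use of symmetry and causality in place of the
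linear-response estimate.

The result holds at every fixed time, for all $Q$ and all positive loadings and
gain parameters, in the dilution regime of Section~\ref{sec:model} and for the
initial conditions of Section~\ref{sec:scheme}. It has the full memory term.
This departure from \cite{BJS} cannot be avoided: we prove that (\ref{eq:old})
is right for $h_i(1)$ and $h_i(2)$, and wrong for $h_i(3)$ at all these
parameter values.

Section~\ref{sec:model} defines the network. Section~\ref{sec:scheme} contains
the recursive scheme and its complete proof. In Section~\ref{sec:feedback} the
feedback is compared with (\ref{eq:old}), and Section~\ref{sec:end} comments on
the scope of the result. The first five time steps are listed in the Appendix.

\section{The model}\label{sec:model}

Each of $N$ neurons takes values in $\cS=\{-1=s_1<\dots<s_Q=1\}$, $Q\ge2$. Site
$i$ carries a vector $\bxi_i=(\xi_i^1,\dots,\xi_i^p)$ of pattern entries. All
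entries are independent and identically distributed (i.i.d.), with a fixed law
on $\cS$ of mean zero and variance $A>0$. Independently of the patterns and of
each other, pairs of distinct sites are joined by a bond, written $i\sim j$,
with probability $C/N$. The couplings, the local fields and the dynamics are
\begin{equation}\label{eq:dyn}
 J_{ij}=\frac{\bxi_i\cdot\bxi_j}{CA},\qquad
 h_i(t)=\sum_{j\sim i}J_{ij}\sigma_j(t),\qquad
 \sigma_i(t+1)=\g(h_i(t)).
\end{equation}
For a gain parameter $b>0$ the gain function is
\begin{equation}\label{eq:gain}
 \g(x)=s_1+\sum_{k=1}^{Q-1}(s_{k+1}-s_k)\,\mathbf 1\{x>\theta_k\},
 \qquad \theta_k=b(s_k+s_{k+1}).
\end{equation}
The convention at the thresholds $\theta_k$ plays no role. Limits are taken
along any sequence with
\begin{equation}\label{eq:limit}
 C\to\infty,\qquad \log C/\log N\to0,\qquad p/C\to\alpha\in(0,\infty).
\end{equation}
This includes the regime $C\ll\log N$ of \cite{BJS}. The order parameters are
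the main overlap and the activity,
\[
 m_N(t)=\frac1{NA}\sum_i\xi_i^1\sigma_i(t),\qquad
 a_N(t)=\frac1N\sum_i\sigma_i(t)^2 .
\]

\section{Recursive dynamical scheme}\label{sec:scheme}

Let the pairs $(\xi_i^1,\sigma_i(0))$ be i.i.d.\ with a fixed law on $\cS^2$,
independent of the bonds and of the non-condensed patterns
$\eta_i=(\xi_i^2,\dots,\xi_i^p)$, and let $a_0=\E[\sigma_i(0)^2]>0$. This is how
we read the assumption of \cite{BJS} that the initial state is correlated with
one pattern only. No condition on the initial mean or overlap is needed.

We first define a process for a single neuron and then show that the network
follows it. Only textbook facts on convergence in distribution \cite{Bi} are
taken for granted.

\paragraph{The single-neuron process.}
Let $(\xi,\sigma(0))$ have the law of $(\xi_i^1,\sigma_i(0))$, and let
$\phi(0),\phi(1),\dots$ be a centred Gaussian sequence independent of this pair.
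Writing $\av{\cdot}$ for the average over these variables, put
\begin{equation}\label{eq:rec}
 h(t)=\xi m(t)+\alpha\sum_{s<t}G(t,s)\sigma(s)+\phi(t),\qquad
 \sigma(t+1)=\g(h(t)),
\end{equation}
where
\begin{equation}\label{eq:par}
\begin{aligned}
 m(t)&=A^{-1}\av{\xi\sigma(t)}, &\qquad q(t,s)&=\av{\sigma(t)\sigma(s)},\\
 G(t,s)&=D_s\sigma(t), & \av{\phi(t)\phi(s)}&=\alpha q(t,s).
\end{aligned}
\end{equation}
Here the number $D_sf$ is the derivative of $\av f$ at $\epsilon=0$ when
$\phi(s)$ is replaced by $\phi(s)+\epsilon$, the coefficients $m$ and $G$ being
held fixed. We write $a(t)=q(t,t)$.

These equations can be solved step by step. Suppose that the matrix
$q_t=(q(s,s'))_{s,s'<t}$ is positive definite, as it is for $t=1$. Let $f$ be a
bounded function of $\xi$, $\sigma(0)$ and $\phi=(\phi(0),\dots,\phi(t-1))$.
Differentiating the Gaussian density gives
\begin{equation}\label{eq:D}
 D_sf=\av{f\,[(\alpha q_t)^{-1}\phi]_s},\qquad s<t,
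\end{equation}
so $m(t)$, $q(t,s)$ and $G(t,s)$ are well defined. Now condition on
$\xi,\sigma(0),\phi(0),\dots,\phi(t-2)$. This fixes
$\sigma(0),\dots,\sigma(t-1)$ and leaves $h(t-1)$ Gaussian with a constant
positive variance. Hence $h(t-1)$ has a continuous positive density. Moreover
$\sigma(t)$ is not a function of the earlier spins, so $q_{t+1}$ is positive
definite as well.

If $(\phi,\zeta)$ is centred Gaussian and independent of $(\xi,\sigma(0))$, then
regression of $\zeta$ on $\phi$ turns (\ref{eq:D}) into the usual formula for
integration by parts,
\begin{equation}\label{eq:parts}
 \av{\zeta f}=\sum_{s<t}\av{\zeta\phi(s)}\,D_sf .
\end{equation}

\paragraph{Fields on the tree.}
Until the last step of the proof we run the dynamics (\ref{eq:dyn}) on the
random tree in which every site has an independent Poisson($C$) number of
children, with patterns and initial spins as above. The root is $o$, the index
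$j$ runs over its children, and $J_j=J_{oj}$. The branches hanging from the
children are i.i.d.\ copies of the whole tree, independent of their number and
of $(\bxi_o,\sigma_o(0))$. Given $\bxi_o$, the coupling $J_j$ is a sum of $p$
independent centred terms bounded by $1/(CA)$. Thus, uniformly in $\bxi_o$,
\begin{equation}\label{eq:mom}
 \E[\,|J_j|^k\mid\bxi_o]=O(C^{-k/2}),\qquad k=2,3,4 .
\end{equation}
We recall that a sum of a Poisson($C$) number of i.i.d.\ copies of $Y$ has mean
$C\,\E Y$, variance $C\,\E Y^2$ and characteristic function
$\lambda\mapsto\exp(C\,\E[e^{i\lambda Y}-1])$.

An \emph{observable of order $t$} is a function $F$, with $|F|\le1$, of the
history $(\bxi_i,\sigma_i(0),\dots,\sigma_i(t))$ of a site. It may depend on $C$
and $p$ in any way. Its value at site $i$ is $F_i$, and its field at the root is
\[
 HF=\sum_jJ_jF_j .
\]
For example, the spin at time $t$ is an observable, denoted $\sigma(t)$, and
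$H\sigma(t)=h_o(t)$. Any two observables satisfy
\begin{equation}\label{eq:sym}
 \E[U_o\,HF]=\E[F_o\,HU].
\end{equation}
Indeed, the Poisson weights obey $n\pi_n=C\pi_{n-1}$. The left side therefore
equals $C\,\E[J_{oo'}U_oF_{o'}]$, computed in two independent trees whose roots
$o,o'$ have been joined by a bond. This network is symmetric in law under the
exchange of $o$ and $o'$.

Let a hat mark the values obtained when the bonds at the root are cut, so that
each branch evolves on its own. We split the field as
\begin{equation}\label{eq:split}
 HF=PF+ZF+RF,
\end{equation}
where
\[
 PF=\frac1A\sum_{\mu=1}^p\xi_o^\mu\,\E[\xi_o^\mu F_o],\qquad
 ZF=\sum_jJ_j\hat F_j-PF,\qquad
 RF=\sum_jJ_j(F_j-\hat F_j).
\]
Since $(\bxi_j,\hat F_j)$ has the law of $(\bxi_o,F_o)$, the signal $PF$ is the
mean of $\sum_jJ_j\hat F_j$ given $\bxi_o$. It is also the orthogonal projection
of $F_o$ onto the span of the $\xi_o^\mu$, so $P$ has the symmetry
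(\ref{eq:sym}).

The noise $ZF$ has a bounded second moment by (\ref{eq:mom}). It obeys the CLT
in the following form: for any observable $F$, or any fixed linear combination
of observables,
\begin{equation}\label{eq:clt}
 \E[e^{iZF}\mid\bxi_o,\sigma_o(0)]-e^{-\alpha\E[F_o^2]/2}\to0
 \quad\mbox{in probability}.
\end{equation}
To see this, note that the conditional expectation equals
$\exp(-V/2+O(C^{-1/2}))$ by (\ref{eq:mom}), where
\[
 V=C\,\E[J_j^2\hat F_j^2\mid\bxi_o]=\frac{\bxi_o\cdot M\bxi_o}{CA^2},\qquad
 M_{\mu\nu}=\E[\xi_o^\mu\xi_o^\nu F_o^2].
\]
The eigenvalues of $M$ lie in $[0,A\sup F^2]$. As the entries of $\bxi_o$ are
independent, centred and bounded by one,
$\Var(\bxi_o\cdot M\bxi_o)\le2\sum_{\mu,\nu}M_{\mu\nu}^2=O(p)$, and so
$\Var\,V\to0$. Finally
$\E V=\E[|\bxi_o|^2F_o^2]/(CA)=\alpha\E[F_o^2]+o(1)$ by the law of large
numbers.

It remains to find the reaction $RF$. For $F$ of order $t$ let $\bar F$ be the
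function on $\cS^{t+2}$ obtained by averaging $F$ over $\eta$ with its other
arguments fixed. We evaluate $\bar F$ at $(\xi,\sigma(0),\dots,\sigma(t))$ and
define the expected reaction and the remainder by
\begin{equation}\label{eq:L}
 LF=\alpha\sum_{s<t}(D_s\bar F)\,\sigma_o(s),\qquad \Delta F=RF-LF .
\end{equation}
They do not change if $F$ is regarded as an observable of higher order, because
$D_s\bar F=0$ for $s\ge t$. We also define $\phi_o(t)$ by
\begin{equation}\label{eq:phio}
 h_o(t)=\xi_o^1m(t)+\alpha\sum_{s<t}G(t,s)\sigma_o(s)+\phi_o(t),
\end{equation}
so that the root obeys (\ref{eq:rec}) exactly, with $\phi_o$ in place of $\phi$.

We prove the following three statements by induction on $t$:
\begin{itemize}
\item[(A$_t$)] $\E[\sigma_o(t)\sigma_o(s)]\to q(t,s)$ for $s\le t$;
\item[(B$_t$)] $\E|\Delta F|\to0$ for every observable $F$ of order $t$;
\item[(C$_t$)] $\phi_o(t)-Z\sigma(t)\to0$ in probability.
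\end{itemize}
Fix $t\ge0$, assume them at all earlier times, and let $F$ have order $t$.

\paragraph{The remainder is symmetric.}
Let $u$ be any function of $\eta_o$, $C$ and $p$ with values in a cube
$[-1,1]^k$ of fixed dimension. Every subsequence has a further subsequence on
which the law of $u$ and the numbers $\E[F_o^2]$ and $\E[F_o\sigma_o(s)]$,
$s<t$, converge. Apply (\ref{eq:clt}) to the linear combinations of
$F,\sigma(0),\dots,\sigma(t-1)$, and use (A$_s$) and (C$_s$) for $s<t$. On such
a subsequence we obtain, in distribution,
\begin{multline}\label{eq:joint}
 \bigl(u;\ \xi_o^1,\sigma_o(0);\ \phi_o(0),\dots,\phi_o(t-1),ZF\bigr)\\
 \to\bigl(u_\infty;\ \xi,\sigma(0);\ \phi(0),\dots,\phi(t-1),\zeta\bigr).
\end{multline}
The three blocks on the right are independent, and the last is centred Gaussian
with $\av{\zeta\phi(s)}=\alpha\lim\E[F_o\sigma_o(s)]$. The fields $h(s)$ almost
surely avoid the thresholds, so $\sigma(1),\dots,\sigma(t)$ are locally constant
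at almost every $\phi$. By the continuous mapping theorem, (\ref{eq:joint})
holds jointly with
\begin{equation}\label{eq:conv}
 \bigl(\xi_o^1,(\sigma_o(s))_{s\le t},(h_o(s))_{s<t}\bigr)\to
 \bigl(\xi,(\sigma(s))_{s\le t},(h(s))_{s<t}\bigr).
\end{equation}
This limit does not depend on the subsequence, so (\ref{eq:conv}) holds along
the full sequence and gives (A$_t$). The same remark applies to
(\ref{eq:signal}) and (\ref{eq:adj}) below, which come from two choices of $u$.

First take $u=\sign v$, where
$v=\E[\sigma_o(t)\mid\eta_o]-\E[\sigma_o(t)]$. Then $\E|v|$ is the covariance of
$u$ and $\sigma_o(t)$, and tends to zero by the independence in
(\ref{eq:joint}). The terms $\mu\ge2$ of $P\sigma(t)$ form an orthogonal
projection of $v$, so their sum has mean square at most $\E v^2\le2\E|v|$. The
term $\mu=1$ is given by (\ref{eq:conv}). Hence
\begin{equation}\label{eq:signal}
 P\sigma(t)-\xi_o^1m(t)\to0\quad\mbox{in mean square}.
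\end{equation}

Next let $U$ be an observable of order $t$, and let $u$ list its $Q^{t+2}$
values for the given $\eta_o$. Then $U_o$ is the entry of $u$ with index
$(\xi_o^1,\sigma_o(0),\dots,\sigma_o(t))$, and $\E u=\bar U$. Since $ZF$ has a
bounded second moment, $\E[U_o\,ZF]$ tends to $\av{\zeta\lim\bar U}$ on the
subsequence. By (\ref{eq:parts}) this is also the limit of $\E[F_o\,LU]$. Thus
\begin{equation}\label{eq:adj}
 \E[U_o\,ZF]=\E[F_o\,LU]+o(1).
\end{equation}
The same holds with $F$ and $U$ exchanged, so $Z+L$ is asymptotically symmetric.
As $\Delta=H-P-(Z+L)$, all observables $F,U$ of order $t$ satisfy
\begin{equation}\label{eq:dsym}
 \E[U_o\,\Delta F]=\E[F_o\,\Delta U]+o(1).
\end{equation}

\paragraph{The remainder depends only on the past.}
Let $t\ge1$ and $\tau\in\cS^t$. Force the root to take the values
$\tau_0,\dots,\tau_{t-1}$, and call $F_j^\tau$ the resulting value of $F$ at
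$j$. The only difference from the cut branch is an extra field $J_j\tau_s$ at
site $j$ at time $s$. If every $\hat h_j(s)$, $s<t$, is farther than $|J_j|$
from all thresholds, induction on $s$ shows that no spin of the branch is
altered up to time $t$. Since $\hat h_j(s)$ has the law of $h_o(s)$, for every
$\epsilon>0$
\[
 \Pr\{F_j^\tau\ne\hat F_j\}\le\Pr\{|J_j|>\epsilon\}
 +\sum_{s<t}\sum_k\Pr\{|h_o(s)-\theta_k|\le\epsilon\}.
\]
The limiting fields in (\ref{eq:conv}) have no atoms. Letting $C\to\infty$ and
then $\epsilon\to0$ we get
\begin{equation}\label{eq:rare}
 \Pr\{F_j^\tau\ne\hat F_j\}\to0 .
\end{equation}
Given $\bxi_o$, the sum $R^\tau=\sum_jJ_j(F_j^\tau-\hat F_j)$ is a Poisson sum
of i.i.d.\ terms. Call its conditional mean $d(\bxi_o,\tau)$. By
(\ref{eq:mom}) and (\ref{eq:rare}),
\[
 \E[(R^\tau-d(\bxi_o,\tau))^2]=C\,\E[J_j^2(F_j^\tau-\hat F_j)^2]
 \le4C\bigl(\E[J_j^4]\Pr\{F_j^\tau\ne\hat F_j\}\bigr)^{1/2}\to0 .
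\]
Now $RF=R^\tau$ on the event that the actual spins of the root are $\tau$.
Summing the last estimate over the $Q^t$ values of $\tau$ gives
\begin{equation}\label{eq:past}
 \E|\Delta F-w|\to0,\qquad
 w=d\bigl(\bxi_o,\sigma_o(0),\dots,\sigma_o(t-1)\bigr)-LF .
\end{equation}
We need no formula or bound for $d$. What matters is that $w$ is a function of
the history of the root up to time $t-1$.

\paragraph{The remainder vanishes.}
For $t=0$ we have $RF=LF=0$. For $t\ge1$ the function $U=\sign w$ is an
observable of order $t-1$. Hence (\ref{eq:past}), (\ref{eq:dsym}) and
(B$_{t-1}$) give in turn
\begin{equation}\label{eq:key}
 \E|\Delta F|=\E[U_o\,\Delta F]+o(1)=\E[F_o\,\Delta U]+o(1)
 \le\E|\Delta U|+o(1)\to0 .
\end{equation}
This is (B$_t$). Since $L\sigma(t)=\alpha\sum_{s<t}G(t,s)\sigma_o(s)$,
comparison of (\ref{eq:split}) with (\ref{eq:phio}) shows that
\[
 \phi_o(t)-Z\sigma(t)=P\sigma(t)-\xi_o^1m(t)+\Delta\sigma(t).
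\]
So (C$_t$) follows from (\ref{eq:signal}) and (B$_t$). The induction is
complete, and (\ref{eq:conv}) holds for every $t$.

\paragraph{Return to the finite network.}
This step is the standard local approximation by a tree. The vector
\[
 Y_i=\bigl(\xi_i^1,\sigma_i(0),\dots,\sigma_i(t+1),h_i(0),\dots,h_i(t)\bigr)
\]
is determined by $(\bxi_i,\sigma_i(0))$, the bonds at sites within distance $t$
of $i$, and the patterns and initial spins at their ends. Reveal these bonds
breadth first from the sites $1$ and $2$, and put $n=N^{1/4}$. As long as at
most $n$ sites have been found, the site being examined has a binomial number of
new neighbours, whose law is within $(C^2+nC)/N$ of Poisson($C$) in total
variation. It has a new bond to a site already found with probability at most
$nC/N$. By Markov's inequality, two independent trees have more than $n$ sites
up to depth $t+1$ with probability $O(C^{t+1}/n)$. So $(Y_1,Y_2)$ can be coupled
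to agree with two independent copies of $Y_o$, except with probability
\[
 O\bigl(C^{t+1}/n+n(C^2+nC)/N\bigr),
\]
which tends to zero by (\ref{eq:limit}). Let $Y$ be the corresponding vector of
the single-neuron process, and let $\psi$ be bounded and continuous. By
(\ref{eq:conv}), $\E[\psi(Y_1)]\to\av{\psi(Y)}$ and
$\E[\psi(Y_1)\psi(Y_2)]\to\av{\psi(Y)}^2$. The sites are exchangeable, so
Chebyshev's inequality finishes the proof of the following result.

\medskip\noindent\textbf{Theorem.}
\emph{Let $Q\ge2$ and $b>0$, take the initial conditions stated at the beginning
of this section, and fix $t\ge0$. In the limit (\ref{eq:limit}), $Y_i$ converges
in distribution to the vector $Y$ defined by (\ref{eq:rec})--(\ref{eq:par}), and
\[
 \frac1N\sum_i\psi(Y_i)\to\av{\psi(Y)}\quad\mbox{in probability}
\]
for every bounded continuous $\psi$. In particular, in probability,
\begin{equation}\label{eq:ma}
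\begin{aligned}
 m_N(t+1)&\to m(t+1)=A^{-1}\av{\xi\,\g(h(t))},\\
 a_N(t+1)&\to a(t+1)=\av{\g(h(t))^2},
\end{aligned}
\end{equation}
and the Hamming distance $N^{-1}\sum_i(\xi_i^1-\sigma_i(t))^2$ tends to
$A-2Am(t)+a(t)$.}
\medskip

We remark that the derivation in \cite{BJS} passes through overlaps taken over
the neighbours of one site. They were not needed above, but their limits follow
easily. Put $\delta_j=\sigma_j^\tau(t)-\hat\sigma_j(t)$, so that
$\E\delta_j^2\to0$ by (\ref{eq:rare}). Then $C^{-1}\sum_j|\delta_j|\to0$ in mean
for each $\tau$, and the law of large numbers for the cut branches gives
$(CA)^{-1}\sum_j\xi_j^1\sigma_j(t)\to m(t)$. For fixed $\mu\ge2$, Bessel's
inequality and the exchangeability of the non-condensed patterns give
\[
 \frac1C\,\E\Bigl[\Bigl(\sum_j\xi_j^\mu\delta_j\Bigr)^2\Bigr]
 \le\Bigl(1+\frac{CA}{p-1}\Bigr)\E\delta_j^2,\qquad
 \bigl(\E[\xi_o^\mu\sigma_o(t)]\bigr)^2\le\frac{A\,\E v^2}{p-1}.
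\]
In the residual overlap $(A\sqrt C)^{-1}\sum_j\xi_j^\mu\sigma_j(t)$ we may
therefore replace $\sigma_j$ by $\hat\sigma_j$. The result is a Poisson sum of
terms of size $O(C^{-1/2})$ with mean $o(1)$. Its variance tends to $a(t)/A$, as
one sees by taking $u=(\xi_o^\mu)^2$ in (\ref{eq:joint}). So its limit is
$\mathcal N(0,a(t)/A)$, as stated in \cite{BJS}.

\section{Feedback coefficients}\label{sec:feedback}

We now compare (\ref{eq:rec}) with (\ref{eq:old}), under the assumptions of the
Theorem. The signal and the variance $\alpha a(t)$ of the Gaussian part are the
same. A shift of $\phi(t)$ shifts $h(t)$ and leaves the earlier fields
unchanged. So (\ref{eq:gain}) gives
\begin{equation}\label{eq:chi}
 G(t+1,t)=\sum_{k=1}^{Q-1}(s_{k+1}-s_k)f_{h(t)}(\theta_k)=\chi(t)>0,
\end{equation}
where $f_{h(t)}$ is the density of $h(t)$. This is the susceptibility of
\cite{BJS}.

Half of the coefficients vanish. Suppose that each $\sigma(s)$, $s\le t$,
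involves the noise only through $\phi(s-1),\phi(s-3),\dots$, as is true for
$t=0$. Then
\begin{equation}\label{eq:parity}
 G(t,s)=0\quad\mbox{if $t-s$ is even}.
\end{equation}
By (\ref{eq:rec}), $h(t)$ and $\sigma(t+1)$ then involve only
$\phi(t),\phi(t-2),\dots$, so the supposition holds for all $t$. The field at
time $t$ is thus a function of $\xi$, $\sigma(0)$ and $\lfloor t/2\rfloor+1$
correlated Gaussian variables, as in \cite{BJS}. Equations (\ref{eq:chi}) and
(\ref{eq:parity}) prove (\ref{eq:old}) for $h_i(1)$ and $h_i(2)$, and with it
the scheme of \cite{BJS} for $m(t)$ and $a(t)$, $t\le3$.

The first coefficient absent from (\ref{eq:old}) is $G(3,0)$. With
$\gamma_k(y)=\g(\xi m(2)+\alpha\chi(1)s_k+y)$ we have
\[
 \sigma(3)=\gamma_1(\phi(2))+\sum_{k=1}^{Q-1}
 \bigl[\gamma_{k+1}(\phi(2))-\gamma_k(\phi(2))\bigr]\,
 \mathbf 1\{\xi m(0)+\phi(0)>\theta_k\}.
\]
Let $\rho$ be the joint density of $(\phi(0),\phi(2))$, which is a nondegenerate
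Gaussian density. Differentiating with respect to a shift of $\phi(0)$ we find
\begin{equation}\label{eq:G30}
 G(3,0)=\sum_{k=1}^{Q-1}\Bigl\langle\!\!\Bigl\langle\int dy\,
 \rho(\theta_k-\xi m(0),y)\,[\gamma_{k+1}(y)-\gamma_k(y)]
 \Bigr\rangle\!\!\Bigr\rangle>0,
\end{equation}
because $\chi(1)>0$ makes each square bracket nonnegative, and positive on an
interval. By the Theorem, $h_i(3)-\xi_i^1m(3)-\alpha\chi(2)\sigma_i(2)$
converges in distribution to $\phi(3)+\alpha G(3,0)\sigma(0)$. This variable has
second moment
\[
 \alpha a(3)+\alpha^2G(3,0)^2a_0>\alpha a(3).
\]
Hence (\ref{eq:old}) fails for $h_i(3)$, whatever the parameters.

The difference reaches the order parameters. Put
$h^*=h(3)-\alpha G(3,0)\sigma(0)$, so that the value of $m(4)$ given in
\cite{BJS} is $A^{-1}\av{\xi\,\g(h^*)}$. Start the network in the pattern,
$\sigma(0)=\xi$. Then $\xi[\g(h^*+\alpha G(3,0)\xi)-\g(h^*)]$ is nonnegative. It
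is positive with positive probability, since $h^*$ has a positive density given
$\xi$. For this initial state the true $m(4)$ is therefore strictly larger than
the value obtained from (\ref{eq:old}). A discrepancy from the fourth time step
on is what the analysis of \cite{BBV} leads one to expect.

\section{Concluding remarks}\label{sec:end}

The recursive scheme for the extremely diluted symmetric $Q$-Ising network has
been proved with all its memory terms. The CLT supplies the noise, and
integration by parts shows that its adjoint is the usual response term. Symmetry
and causality then leave no room for any other feedback, by the single line
(\ref{eq:key}). The jumps of the gain function cause no trouble because
(\ref{eq:rare}) is used without a rate.

The argument gives no speed of convergence and says nothing about times that
grow with $C$. In particular it does not address the fixed-point equations of
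\cite{BJS}, which are obtained there from an additional, explicitly approximate,
stationarity assumption.

\section*{Appendix: The first five time steps}

At each step $m(t+1)$ and $a(t+1)$ follow from $h(t)$ by (\ref{eq:ma}),
$\chi(t)$ follows by (\ref{eq:chi}), and the covariances of the next noise
variable follow by (\ref{eq:par}).

\subsection*{A1: Steps one to three}

The fields agree with those of \cite{BJS}:
\begin{align*}
 h(0)&=\xi m(0)+\phi(0),\\
 h(1)&=\xi m(1)+\alpha\chi(0)\sigma(0)+\phi(1),\\
 h(2)&=\xi m(2)+\alpha\chi(1)\,\g(h(0))+\phi(2).
\end{align*}

\subsection*{A2: Steps four and five}

Each field has one further term:
\begin{align*}
 h(3)&=\xi m(3)+\alpha\chi(2)\,\g(h(1))+\alpha G(3,0)\sigma(0)+\phi(3),\\
 h(4)&=\xi m(4)+\alpha\chi(3)\,\g(h(2))+\alpha G(4,1)\,\g(h(0))+\phi(4).
\end{align*}
Taking $\zeta=\phi(0)$ and $\zeta=\phi(1)$ in (\ref{eq:parts}), and using
(\ref{eq:parity}), gives
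\begin{align*}
 G(3,0)&=\frac{\av{\phi(0)\,\g(h(2))}-\alpha q(2,0)\chi(2)}{\alpha a(0)},\\
 G(4,1)&=\frac{\av{\phi(1)\,\g(h(3))}-\alpha q(3,1)\chi(3)}{\alpha a(1)}.
\end{align*}

\begin{thebibliography}{99}

\bibitem{DGZ} B.~Derrida, E.~Gardner and A.~Zippelius,
\emph{Europhys. Lett.} \textbf{4}, 167 (1987).

\bibitem{WS} T.~L.~H.~Watkin and D.~Sherrington,
\emph{J. Phys. A: Math. Gen.} \textbf{24}, 5427 (1991).

\bibitem{PZ} A.~E.~Patrick and V.~A.~Zagrebnov,
\emph{J. Phys. A: Math. Gen.} \textbf{23}, L1323 (1990).

\bibitem{BJS} D.~Boll\'e, G.~Jongen and G.~M.~Shim, Parallel dynamics of
extremely diluted symmetric $Q$-Ising neural networks,
\emph{J. Stat. Phys.} \textbf{96} (1999); arXiv:cond-mat/9810386.

\bibitem{Co} A.~C.~C.~Coolen, Statistical mechanics of recurrent neural networks
II. Dynamics, arXiv:cond-mat/0006011.

\bibitem{BBV} D.~Boll\'e, J.~Busquets Blanco and T.~Verbeiren, The
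signal-to-noise analysis of the Little-Hopfield model revisited,
arXiv:cond-mat/0307499.

\bibitem{KM} Y.~Kanoria and A.~Montanari, Majority dynamics on trees and the
dynamic cavity method, \emph{Ann. Appl. Probab.} \textbf{21}, 1694 (2011).

\bibitem{Bo} E.~Bolthausen, \emph{Commun. Math. Phys.} \textbf{325}, 333 (2014).

\bibitem{BM} M.~Bayati and A.~Montanari,
\emph{IEEE Trans. Inf. Theory} \textbf{57}, 764 (2011).

\bibitem{DGPZ} Y.~Dandi, D.~Gamarnik, F.~Pernice and L.~Zdeborov\'a, Rigorous
asymptotics for first-order algorithms through the dynamical cavity method,
arXiv:2603.14573.

\bibitem{NB} I.~Neri and D.~Boll\'e, The cavity approach to parallel dynamics of
Ising spins on a graph, arXiv:0905.3260.

\bibitem{AL} D.~Aldous and R.~Lyons, Processes on unimodular random networks,
\emph{Electron. J. Probab.} \textbf{12}, 1454 (2007).

\bibitem{Ya} G.~Yang, Tensor programs III: neural matrix laws, arXiv:2009.10685.

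\bibitem{Bi} P.~Billingsley, \emph{Probability and Measure}, 3rd ed.
(Wiley, New York, 1995).

\end{thebibliography}

\end{document}
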